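\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ch}{\mathit{Choice}}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Los}{\mathcal{L}_{\mathit{osstit}}}
\newcommand{\ext}[1]{\llbracket #1 \rrbracket}

\title{A short completeness proof for corrected axioms of the strategic fragment of classical stit logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stit logic describes both what agents do and what they are able to do. Its strategic fragment keeps only historical necessity and the abilities of finitely many individual agents. Khaitovich (2022) proposed a neighbourhood semantics and a calculus for this fragment, and stated that the calculus is sound and strongly complete. As printed, the statement is false. One valid axiom is missing, and with three or more agents the independence axiom is stronger than the pairwise independence required of the frames.

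This paper gives a short proof of the corrected theorem, in which the missing axiom is added and the two forms of independence are matched, in either direction. The proof builds a single model, whose states are maximal consistent sets labelled with one formula for each agent. It uses only Lindenbaum's lemma and elementary S5 reasoning. The choices in the model are partitions, so strong completeness for branching time models follows at once.
\end{abstract}

\section{Introduction}

In the stit theory of Belnap, Perloff and Xu \cite{bpx}, an agent acts by selecting a cell in a partition of the possible histories. She sees to it that $\phi$, written $[stit]_i\phi$, when $\phi$ holds throughout the selected cell. She is able to do so when $\Diamond[stit]_i\phi$ holds, that is, when some cell guarantees $\phi$.\footnote{For this analysis of ability see \cite{hb}. The corresponding neighbourhood clause goes back to Brown \cite{brown}.}

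Khaitovich \cite{kh} takes ability as a primitive operator $[i]$ and interprets it on a class $\mathbf{C}$ of neighbourhood frames. The main result of that paper, Theorem 3.4, says that a calculus $\Los$ is sound and strongly complete for $\mathbf{C}$. Its argument appeals to the canonicity of three component logics, passes to their fusion, and checks three interaction axioms in a supplemented canonical model. A further argument, about modal undefinability, is used to reach partitions. We know of no later proof or correction.

The statement does need correction (Proposition~\ref{prop:fail}). The calculus does not derive the valid schema
\[
\Box(\phi\to\psi)\to([i]\phi\to[i]\psi). \tag{Mon}
\]
Moreover, its independence axiom concerns all the agents together, whereas the definition of $\mathbf{C}$ concerns two agents at a time. One may keep the frames and weaken that axiom, or keep the axiom and strengthen the frame condition. With (Mon) added, we prove soundness and strong completeness for both options by one argument. It covers the whole language, arbitrary sets of premises and any finite number of agents.

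The obstacle in such a proof is that the \emph{minimal} neighbourhoods of each agent must cover the model, which can fail when the states are just maximal consistent sets. We let a state record, together with a maximal consistent set $\Delta$, one formula of $\Delta$ for each agent, taken from the formulas she is able to guarantee. Her choices are the sets of states on which her formula is fixed. They form a partition by definition, so minimality and covering need no argument. No canonicity, fusion, definability or representation theorem is used.

The ingredients have precedents. The closest is the canonical game of Naumov and Tao \cite{nt} for a logic of blameworthiness, where actions are formulas and a play pairs an action profile with a maximal consistent set. Our model adapts that device to ability. Van De Putte and Klein \cite{vk} also use indexed copies of maximal consistent sets in neighbourhood semantics. Taking an agent's powers as part of her actions is the idea behind the representation theorems of van Benthem, Bezhanishvili and Enqvist \cite{bbe} for two players, and of Ciardelli \cite{cia} for two or more. Those theorems must construct an outcome function, which \cite{cia} does with a group structure and a well-ordering on the states. In stit theory the choices need not determine the outcome, so that step is not needed here.

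In the paper, we first recall classical stit semantics. We then present the neighbourhood semantics, the counterexamples and the corrected theorem, and transfer the theorem to branching time. The completeness proof is in the Appendix, which depends only on the definitions of Section~\ref{sec:nbh} and on the axioms of Table~\ref{tab:ax}.

\section{Basic notions of \textit{sees to it that}}

Fix a countable set $\mathit{Var}$ of variables and a set $\Ags=\{1,\dots,n\}$ of agents, with $n\geq 1$. Throughout, $k\geq 1$ is an integer, and a \emph{$k$-group} is a non-empty set of at most $k$ agents.

\begin{definition}[Independence]
Families of sets $\mathcal{X}_1,\dots,\mathcal{X}_n$ are \emph{$k$-independent} if $\bigcap_{i\in G}X_i\neq\emptyset$ whenever $G$ is a $k$-group and $X_i\in\mathcal{X}_i$ for each $i\in G$.
\end{definition}

Two values matter. The case $k=2$ is the pairwise condition of \cite{kh}, and the case $k=n$ is the usual independence of agents of \cite{bpx}.

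\begin{definition}[BT+AC model]
Let $<$ be a strict partial order on a non-empty set $\mathit{Tree}$ of moments, such that the predecessors of each moment form a chain. A \emph{history} is a maximal chain. We write $H_m$ for the set of histories containing $m$, and call $m/h$ an \emph{index} if $h\in H_m$. A \emph{$k$-independent BT+AC model} adds, for each moment $m$, $k$-independent partitions $\Ch^m_1,\dots,\Ch^m_n$ of $H_m$, and a valuation assigning a set of indices to each variable.
\end{definition}

\begin{definition}[Classical stit semantics]
Variables and Boolean connectives are evaluated at indices as usual. With $\Ch^m_i(h)$ the cell containing $h$,
\[
\begin{array}{lcl}
m/h\models\Box\phi &\Leftrightarrow& m/h'\models\phi \text{ for all } h'\in H_m,\\
m/h\models[stit]_i\phi &\Leftrightarrow& m/h'\models\phi \text{ for all } h'\in \Ch^m_i(h).
\end{array}
\]
\end{definition}

\section{Neighbourhood semantics and its axioms: the strategic case}

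\subsection{Neighbourhood stit: one-shot frames}\label{sec:nbh}

The strategic language is given by
\[
\phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid \Box\phi \mid [i]\phi \mid [\exists_i]\phi,
\]
where $p\in\mathit{Var}$ and $i\in\Ags$. The other connectives, $\top$, $\bot$ and $\Diamond=\neg\Box\neg$ are abbreviations.

\begin{definition}[One-shot frames]\label{def:frame}
The class $\mathbf{C}_k$ consists of the frames $\langle W,\{\Ch_i\}_{i\in\Ags}\rangle$, with $W\neq\emptyset$ and $\Ch_i\subseteq 2^W$, such that:
\begin{itemize}
\item each $\Ch_i$ is closed under supersets, contains $W$ and omits $\emptyset$;
\item (un) the \emph{core} of each $\Ch_i$, that is, the set of its $\subseteq$-minimal members, covers $W$;
\item (ind$_k$) the families $\Ch_1,\dots,\Ch_n$ are $k$-independent.
\end{itemize}
\end{definition}

In \cite{kh} each $\Ch_i$ is a function on $W$ which is required to be constant; we identify it with its value. Thus the class $\mathbf{C}$ of that paper is $\mathbf{C}_2$.\footnote{We take the two agents in the independence condition of \cite{kh} to be distinct, since otherwise no partition with two cells would satisfy it. Remark~\ref{rem:same} treats the other reading.}

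Given $k$-independent partitions of a non-empty set $W$, one for each agent, let $\Ch_i$ consist of the subsets of $W$ that include a cell of the $i$-th partition. Its core is that partition, so the resulting frame is in $\mathbf{C}_k$. We write $\mathbf{P}_k$ for the class of frames \emph{generated by partitions} in this way.

\begin{definition}[Neighbourhood semantics]
A model is a frame with a valuation $V:\mathit{Var}\to 2^W$. Let $\ext{\phi}$ be the set of states where $\phi$ is true. Then $\ext{p}=V(p)$, the Boolean clauses are as usual, and
\[
\begin{array}{lcl}
w\models\Box\phi &\Leftrightarrow& \ext{\phi}=W,\\
w\models[i]\phi &\Leftrightarrow& \ext{\phi}\in\Ch_i,\\
w\models[\exists_i]\phi &\Leftrightarrow& X\subseteq\ext{\phi}\text{ for every $X$ in the core of }\Ch_i.
\end{array}
\]
For a class $\mathbf{K}$ of frames, $\Sigma\models_{\mathbf{K}}\phi$ means that, in every model on a frame of $\mathbf{K}$, every state satisfying $\Sigma$ satisfies $\phi$.
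\end{definition}

By (un), $[\exists_i]\phi$ and $\Box\phi$ have the same truth condition.

\subsection{Axioms for $\mathcal{L}_k$}

The calculus $\mathcal{L}_k$ is given in Table~\ref{tab:ax}. We write $\Sigma\vdash_k\phi$ if $\sigma\to\phi$ is a theorem of $\mathcal{L}_k$ for some finite, possibly empty, conjunction $\sigma$ of members of $\Sigma$.

\begin{table}[ht]
\centering
\begin{tabular}{|ll|}
\hline
(PL) & Classical tautologies and modus ponens\\
(S5$\Box$) & Axioms K, T, 4, 5 and necessitation for $\Box$\\
(N) & $[i]\top$\\
(Mon) & $\Box(\phi\to\psi)\to([i]\phi\to[i]\psi)$\\
(Pos) & $\Box\phi\equiv[\exists_i]\phi$\\
(Nec-A) & $[i]\phi\to\Box[i]\phi$\\
(Ind$_k$) & $\bigwedge_{i\in G}[i]\phi_i\to\Diamond\bigwedge_{i\in G}\phi_i$, for each $k$-group $G$\\
\hline
\end{tabular}
\caption{Axioms and rules of $\mathcal{L}_k$}
\label{tab:ax}
\end{table}

The calculus $\Los$ of \cite{kh} lacks (Mon). It consists of (PL), (S5$\Box$), (N), (Pos), (Nec-A), the S5 principles for each $[\exists_i]$, and
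\begin{center}
\begin{tabular}{ll}
(Ind) & $[1]\phi_1\land\dots\land[n]\phi_n\to\Diamond(\phi_1\land\dots\land\phi_n)$,\\
(Incl) & $\Box\phi\to[i]\phi$,\\
(M) & $[i](\phi\land\psi)\to([i]\phi\land[i]\psi)$,\\
(D) & $\neg[i]\bot$,\\
(RE) & from $\phi\equiv\psi$ infer $[i]\phi\equiv[i]\psi$.
\end{tabular}
\end{center}
The next two propositions show why it must be changed and how little the change is. Neither is used in the completeness proof.

\begin{proposition}\label{prop:fail}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n$, \textup{(Mon)} is valid on each $\mathbf{C}_k$ but is not derivable in $\Los$.
\item[(ii)] For $n\geq 3$, \textup{(Ind)} is not valid on $\mathbf{C}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Validity follows from closure under supersets. For underivability we use a non-standard interpretation on three points, divided into the blocks $\{u,v\}$ and $\{z\}$. Read $\Box$, every $[\exists_i]$, and every $[i]$ with $i\neq1$ as truth throughout the current block. Let $[1]\phi$ hold at a point if $\phi$ holds throughout one of its \emph{witnesses}. The witnesses of both $u$ and $v$ are $\{u,v\}$ and $\{u,z\}$, and the only witness of $z$ is $\{z\}$.

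Every axiom of $\Los$ is true at all three points under every valuation. This is clear for the S5 principles, (Pos), (M), (N) and (D). (Incl) holds because the block of a point is one of its witnesses. (Nec-A) holds because points of one block have the same witnesses. (Ind) holds because every witness of a point meets its block, and the antecedent makes $\phi_2,\dots,\phi_n$ true throughout that block. The rules preserve truth at all points, so every theorem is true at $u$.

Now make $p$ true exactly at $u$ and $z$, and $q$ exactly at $u$. At $u$, the formulas $\Box(p\to q)$ and $[1]p$ are true and $[1]q$ is false.

(ii) Partition the pairs $(x,y)\in\{0,1\}^2$ by the value of $x$ for agent 1, of $y$ for agent 2, and of $x+y \bmod 2$ for agent 3. Give any other agent a single cell. These partitions are pairwise independent. Agents 1, 2 and 3 can guarantee $x=0$, $y=0$ and $x\neq y$ respectively, but no state satisfies all three.
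\end{proof}

Both counterexamples have an empty set of premises, so they do not depend on how consequence from premises is defined.\footnote{The Appendix of \cite{kh} uses all maximal consistent sets as states, and assumes that $\Diamond\phi$ belongs to each of them whenever $\phi$ is consistent. This fails for $\phi=p$, since $\Box\neg p$ is also consistent.}

\begin{proposition}\label{prop:same}
$\mathcal{L}_n$ and $\Los+\textup{(Mon)}$ have the same theorems.
\end{proposition}

\begin{proof}
(Ind$_n$) follows from (Ind) and (N) by putting $\phi_i=\top$ for $i\notin G$. Conversely, work in $\mathcal{L}_n$. (Ind) is the case $G=\Ags$ of (Ind$_n$), and (D) follows from the case $G=\{i\}$ and $\neg\Diamond\bot$. Necessitation and (Mon) give (M) and (RE). (Incl) follows from $\Box\phi\to\Box(\top\to\phi)$, (Mon) and (N). Finally, (Pos) transfers the S5 principles from $\Box$ to $[\exists_i]$.
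\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Sigma\vdash_k\phi$, then $\Sigma\models_{\mathbf{C}_k}\phi$.
\end{theorem}

\begin{proof}
The operator $\Box$ is the universal modality, so it obeys S5. (N) holds since $W\in\Ch_i$, (Mon) by closure under supersets, (Pos) by (un), and (Ind$_k$) by (ind$_k$). (Nec-A) holds since the truth value of $[i]\phi$ does not depend on the state. The rules preserve validity.
\end{proof}

\begin{theorem}[Completeness]\label{thm:main}
For all $n,k\geq1$, every set of formulas $\Sigma$ and every formula $\phi$,
\[
\Sigma\vdash_k\phi
\quad\Leftrightarrow\quad
\Sigma\models_{\mathbf{C}_k}\phi
\quad\Leftrightarrow\quad
\Sigma\models_{\mathbf{P}_k}\phi .
\]
\end{theorem}

The proof is given in the Appendix. Taking $k=2$, and then $k=n$ with Proposition~\ref{prop:same}, we obtain the two corrected forms of \cite[Theorem 3.4]{kh}.

\begin{corollary}
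\leavevmode
\begin{enumerate}
\item[(i)] $\mathcal{L}_2$ is sound and strongly complete for the original class $\mathbf{C}$.
\item[(ii)] $\Los+\textup{(Mon)}$ is sound and strongly complete for $\mathbf{C}_n$.
\end{enumerate}
\end{corollary}

For $n\leq2$ the two statements coincide. Since $\mathbf{C}_n\subseteq\mathbf{C}$, the calculus $\Los+\text{(Mon)}$ derives every $\mathbf{C}$-consequence for every $n$. It is the least extension of $\Los$ that does so, because (Mon) is valid on $\mathbf{C}$.

\subsection{From $\mathbf{P}_k$ to BT+AC frames}

\begin{definition}[Translation]
The map $tr$ fixes the variables, commutes with $\neg$, $\lor$ and $\Box$, and satisfies
\[
tr([i]\phi)=\Diamond[stit]_i\,tr(\phi),\qquad
tr([\exists_i]\phi)=\Box[stit]_i\,tr(\phi).
\]
\end{definition}

\begin{theorem}
$\Sigma\vdash_k\phi$ if and only if, in every $k$-independent BT+AC model, $tr(\phi)$ holds at every index that satisfies $tr[\Sigma]$.
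\end{theorem}

\begin{proof}
A moment $m$ of such a model determines a $\mathbf{P}_k$-model on $H_m$, generated by the partitions $\Ch^m_i$, in which $p$ is true at $h$ iff it is true at $m/h$. The formula $\Diamond[stit]_i\chi$ says that $\chi$ holds throughout some cell of $\Ch^m_i$, and $\Box[stit]_i\chi$ says that it holds throughout every cell. By induction, $h\models\psi$ iff $m/h\models tr(\psi)$.

Up to isomorphism, every $\mathbf{P}_k$-model arises in this way. Make its states pairwise incomparable moments above a new root $m$. The histories are the sets $\{m,w\}$ for $w\in W$, so the partitions and the valuation can be copied to $H_m$. At the other moments take the one-cell partitions and any valuation. The stated condition is therefore equivalent to $\Sigma\models_{\mathbf{P}_k}\phi$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion and further research}

Once (Mon) is added and the independence axiom is matched to the frames, one labelled model gives strong completeness of the strategic fragment for neighbourhood frames, for partitions and for branching time. Each axiom for ability has one task in the proof. (Nec-A) makes the available labels the same everywhere, (N) provides a label that is always allowed, (Ind$_k$) makes the choices meet, and (Mon) ensures that they create no unwanted abilities.

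It would be interesting to apply the construction to the epistemic extensions proposed in \cite{kh}. One would have to decide which labelled copies of a maximal consistent set an agent can tell apart. We have not addressed this question, nor the complexity of satisfiability.

\appendix
\section{Appendix: proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:sound} and the inclusion $\mathbf{P}_k\subseteq\mathbf{C}_k$, it remains to show that $\Sigma\not\vdash_k\phi$ implies $\Sigma\not\models_{\mathbf{P}_k}\phi$. If $\Sigma\not\vdash_k\phi$, Lindenbaum's lemma extends $\Sigma\cup\{\neg\phi\}$ to a maximal $\mathcal{L}_k$-consistent set $\Gamma$. We satisfy $\Gamma$ in a $\mathbf{P}_k$-model.

Let $S$ be the set of all maximal consistent sets that include $\{\chi\mid\Box\chi\in\Gamma\}$. By axiom T, $\Gamma\in S$. The first lemma is the usual S5 preparation.

\begin{lemma}\label{lem:s5}
\leavevmode
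\begin{enumerate}
\item[(a)] $\Box\psi\in\Gamma$ iff every member of $S$ contains $\psi$. Dually, $\Diamond\psi\in\Gamma$ iff some member of $S$ contains $\psi$.
\item[(b)] All members of $S$ agree with $\Gamma$ on formulas of the forms $\Box\psi$ and $[i]\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Left to right is the definition of $S$. If every member of $S$ contains $\psi$, then $\{\chi\mid\Box\chi\in\Gamma\}\vdash_k\psi$ by Lindenbaum's lemma. Necessitation and K give $\Box\psi\in\Gamma$.

(b) For such a formula $\mu$, the equivalence $\mu\equiv\Box\mu$ is a theorem, by T together with 4 or (Nec-A). Axiom 5, $\neg\Box\mu\to\Box\neg\Box\mu$, then yields $\neg\mu\to\Box\neg\mu$. So whichever of $\mu$ and $\neg\mu$ lies in $\Gamma$ lies in every member of $S$.
\end{proof}

\begin{definition}[Labelled canonical model]
Let $A_i=\{\alpha\mid[i]\alpha\in\Gamma\}$ and
\[
W=\{(\Delta,\alpha_1,\dots,\alpha_n)\mid \Delta\in S \text{ and } \alpha_i\in A_i\cap\Delta \text{ for every } i\}.
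\]
We call $\Delta$ the \emph{base} of the state and $\alpha_i$ its \emph{$i$-th label}. For $\alpha\in A_i$, let $X_i(\alpha)$ be the set of states whose $i$-th label is $\alpha$. Let $\Ch_i$ consist of the subsets of $W$ that include $X_i(\alpha)$ for some $\alpha\in A_i$. A variable is true at a state iff it belongs to its base.
\end{definition}

By (N), the label $\top$ is allowed for every agent over every base. Filling the unspecified places with $\top$, we see that every member of $S$ is the base of a state, and that for $\alpha\in A_i$
\[
\text{the set of bases of states in } X_i(\alpha) \text{ is } \{\Delta\in S\mid\alpha\in\Delta\}. \tag{$*$}
\]

\begin{lemma}
The frame $\langle W,\{\Ch_i\}_{i\in\Ags}\rangle$ is in $\mathbf{P}_k$.
\end{lemma}

\begin{proof}
Let $G$ be a $k$-group and let $\alpha_i\in A_i$ for $i\in G$. By (Ind$_k$), $\Diamond\bigwedge_{i\in G}\alpha_i\in\Gamma$. By Lemma~\ref{lem:s5}(a), some $\Delta\in S$ contains all these $\alpha_i$. Labelling $\Delta$ with them, and with $\top$ outside $G$, gives a state in $\bigcap_{i\in G}X_i(\alpha_i)$. This proves $k$-independence and, for $G=\{i\}$, that each $X_i(\alpha)$ is non-empty. Every state has exactly one $i$-th label, so the sets $X_i(\alpha)$, $\alpha\in A_i$, partition $W$.
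\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
If $w\in W$ has base $\Delta$, then $w\models\chi$ iff $\chi\in\Delta$.
\end{lemma}

\begin{proof}
We use induction on $\chi$. The atomic and Boolean cases are immediate.

Since every member of $S$ is a base, the induction hypothesis shows that $w\models\Box\psi$ iff every member of $S$ contains $\psi$. By Lemma~\ref{lem:s5}, this holds iff $\Box\psi\in\Delta$. The same argument covers $[\exists_i]\psi$, which is equivalent to $\Box\psi$ in the model by (un) and in $\Delta$ by (Pos). Finally,
\begin{align*}
w\models[i]\psi
&\Leftrightarrow \text{for some }\alpha\in A_i,\ X_i(\alpha)\subseteq\ext{\psi}\\
&\Leftrightarrow \text{for some }\alpha\in A_i,\ \text{every member of $S$ containing $\alpha$ contains $\psi$}\\
&\Leftrightarrow \text{for some }\alpha\in A_i,\ \Box(\alpha\to\psi)\in\Gamma\\
&\Leftrightarrow [i]\psi\in\Gamma\\
&\Leftrightarrow [i]\psi\in\Delta.
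\end{align*}
The first equivalence is the definition of $\Ch_i$. The second is ($*$) with the induction hypothesis, and the third is Lemma~\ref{lem:s5}(a). In the fourth, left to right is (Mon), and for right to left take $\alpha=\psi$. The fifth is Lemma~\ref{lem:s5}(b).
\end{proof}

Hence the state $(\Gamma,\top,\dots,\top)$ satisfies $\Gamma$, and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}\label{rem:same}
Suppose that the pairwise condition of \cite{kh} is imposed also when the two agents coincide. The resulting class is soundly and strongly completely axiomatised by $\mathcal{L}_2$ together with $[i]\phi\land[i]\psi\to\Diamond(\phi\land\psi)$. Soundness is as before. For completeness, let the $i$-th label be a non-empty \emph{subset} of $A_i\cap\Delta$, and let $X_i(\alpha)$ consist of the states whose $i$-th label contains $\alpha$. For any agents $i,j$ and any $\alpha\in A_i$, $\beta\in A_j$, some $\Delta\in S$ contains both formulas, and its largest labels give a state in $X_i(\alpha)\cap X_j(\beta)$. For fixed $i$, the sets $X_i(\alpha)$ cover $W$, and singleton labels show that none includes another. So they form the core of $\Ch_i$, and (un) holds. Statement ($*$) and the proof of Lemma~\ref{lem:truth} are unchanged.
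\end{remark}

\end{document}
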